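# Exactness and Closed Form of the Convergence Rate of the Distributed Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents minimizes a sum of private convex costs by the Alternating Direction Method of Multipliers (ADMM). Iutzeler, Bianchi, Ciblat and Hachem bounded its linear rate by a spectral radius $\alpha$. They stated that, under a non-orthogonality condition, the bound is attained from almost every initial value. We show that this condition always holds, that the statement can nevertheless fail, and that for a broad class of $C^2$ costs it holds with a true limit. We then compute $\alpha$ on large networks with heterogeneous, possibly singular Hessians. If the spectral gap $\gamma$ satisfies $\gamma\log^4N\to0$ and the data are well mixed, for instance placed at random, the best rate is $1-(1+o(1))\sqrt{\gamma/(2\kappa-1)}$. Here $\kappa$ is the condition number of the Hessian of the *sum* of the costs. For random placement, the exponent $4$ cannot be lowered.

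## I. Introduction

Let $N>1$ agents hold convex functions $f_1,\dots,f_N$ and cooperate to solve
$$\inf_{x\in\mathbb R^K}\ \sum_{n=1}^N f_n(x).\tag{1}$$
We study the distributed ADMM of Iutzeler, Bianchi, Ciblat and Hachem [1], in which estimates are averaged within overlapping clusters. It includes the centralized algorithm and the usual algorithm on a graph.

Suppose that the costs are twice differentiable at the solution $x_\star$ and that $\sum_n\nabla^2f_n(x_\star)>0$. The main theorem of [1] bounds the error at iteration $k$ by $(\alpha+o(1))^k$, where $\alpha<1$ is the spectral radius of a non-symmetric matrix that grows with the network. Two questions remain.

The first is whether $\alpha$ is the actual rate. In [1] this is asserted for an upper limit, under a condition that is left unverified in general. We remove the condition, give a counterexample to the assertion as stated, and prove corrected and stronger versions of it (Theorem 2).

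The second is the value of $\alpha$. It is computed in [1] for the centralized and ring networks, with scalar costs of equal curvature. We give an asymptotically exact formula, uniform in the step-size, for general networks with a small spectral gap and well mixed Hessians (Theorem 3). The local Hessians need not be close to each other, commute, or be invertible.

The first proof combines invariant cones, as in the Hadamard–Perron theory [12], with a volume estimate. Null sets are then pulled back along the iteration, as in [13]. For the second proof, we identify the spectrum of ADMM with that of a damped oscillator [14] whose damping is the Hessian. That variable damping can act through its mean is familiar for the vibrating string [15]. The delicate point here is to prove that a non-normal problem of growing size really has the predicted eigenvalues. For this we adapt the maximum principle argument of Tang and Zworski [16].

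Global rate bounds for strongly convex local costs are given in [3], [4], [5]. The bound of [5] is attained on particular problems. Linear convergence when only the sum is strongly convex is proved in [6]. Local spectral bounds are extended to partly smooth functions in [7]. Closed forms are known for averaging [8], for quadratic programs scaled so that the penalty is proportional to the Hessian [9], and for a Laplacian objective [10]. The effect of data heterogeneity on ADMM with global averaging is studied in [11]. We know of no earlier formula for the unscaled method with heterogeneous Hessians on general networks.

Section II describes the algorithm and Section III states the results. Section IV treats special cases. Sections V and VI contain the proofs, and Section VII concludes.

## II. Assumptions and algorithm

### A. Assumptions

The network is a family of clusters $A_1,\dots,A_L\subset\{1,\dots,N\}$ with $|A_\ell|\ge2$. Our standing assumptions are those of [1].

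**Assumption 1.** Each $f_n:\mathbb R^K\to(-\infty,\infty]$ is proper, lower semicontinuous and convex.

**Assumption 2.** Problem (1) has a minimizer $x_\star$. Each $\nabla f_n$ exists near $x_\star$ and is differentiable at $x_\star$. The matrices $\Phi_n=\nabla^2f_n(x_\star)$ satisfy $\sum_n\Phi_n>0$.

**Assumption 3.** The clusters cover all agents, and their intersection graph is connected.

For $x=(x(1),\dots,x(N))\in\mathbb R^{NK}$ put $f(x)=\sum_nf_n(x(n))$. Let $\mathbf x_\star=\mathbf 1_N\otimes x_\star$ and $\Phi=\operatorname{diag}(\Phi_n)$. Let $d_n$ be the number of clusters containing $n$, and $T=\sum_nd_n$.

Define $M:\mathbb R^{NK}\to\mathbb R^{TK}$ by $Mx=((x(n))_{n\in A_\ell})_{\ell\le L}$. Let $P$ be the orthogonal projection that replaces the entries of each of the $L$ blocks by their average. Put $P_\perp=I-P$, $U=I-2P$, and
$$D=M^*M=\operatorname{diag}(d_n)\otimes I_K,\qquad W=M^*PM,\qquad \mathcal L=M^*P_\perp M=D-W.$$
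By Assumption 3, the Laplacian $\mathcal L$ has kernel $\mathbf 1_N\otimes\mathbb R^K$. Its normalized version
$$\Lambda=D^{-1/2}\mathcal LD^{-1/2}=\Lambda_0\otimes I_K$$
satisfies $0\le\Lambda\le I$. The *spectral gap* $\gamma$ is the smallest positive eigenvalue of $\Lambda$.

### B. The ADMM iterations

For a step-size $\rho>0$, the algorithm is
$$\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_x\ f(x)+\tfrac\rho2\|Mx-z_k+\lambda_k/\rho\|^2,\\
z_{k+1}&=P(Mx_{k+1}+\lambda_k/\rho),\\
\lambda_{k+1}&=\lambda_k+\rho(Mx_{k+1}-z_{k+1}).
\end{aligned}$$
Put $\zeta_k=\lambda_k+\rho z_k$. For $k\ge1$ we have $\rho z_k=P\zeta_k$ and $\lambda_k=P_\perp\zeta_k$. We take initial values of the same form, so they are parametrized by $\zeta_0\in\mathbb R^{TK}$. With the Lipschitz map $J=(\partial f+\rho D)^{-1}$,
$$x_{k+1}=J(-M^*U\zeta_k),\qquad \zeta_{k+1}=P_\perp\zeta_k+\rho Mx_{k+1}.\tag{2}$$
The saddle points correspond to the set
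$$Z_\star=\{\lambda+\rho M\mathbf x_\star:\ P\lambda=0,\ M^*\lambda=-\nabla f(\mathbf x_\star)\}.$$

**Theorem 1** ([2]; see [1, Th. 1]). *Under Assumptions 1–3, for every initial value, $x_k\to\mathbf x_\star$ and $\zeta_k$ converges to a point of $Z_\star$.*

*Remark 1.* One may also let $(z_0,\lambda_0)$ range over $\mathbb R^{2TK}$. For fixed $\rho z_0-\lambda_0$, the map $\lambda_0\mapsto\zeta_1$ is a translation. Hence the first iteration pulls back null sets to null sets, and non-empty open sets to non-empty open sets. Theorem 2-iv) and Proposition 1 below therefore hold with either convention.

## III. Main results

As in [1], let
$$H=\Phi+\rho D,\qquad Q=\rho MH^{-1}M^*,\qquad R=(I-P-Q)U.$$
Let $\alpha=\alpha(\rho)$ be the spectral radius of $(\Pi-P-Q)U$, where $\Pi$ is the orthogonal projection on $\operatorname{span}(P+Q)$.

Theorem 2 of [1] states that $\alpha<1$ and that
$$\limsup_{k\to\infty}\frac1k\log\|x_k-\mathbf x_\star\|\le\log\alpha.\tag{3}$$
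It also asserts equality for almost every initial value under the following condition.

**(C)** $\operatorname{span}(UM)$ is not orthogonal to the invariant subspace of $R$ associated with the eigenvalues of modulus $\alpha$.

**Theorem 2.** *Under Assumptions 1–3, the following hold for every $\rho>0$.*

*i) $0<\alpha<1$, and Condition (C) is always satisfied.*

*ii) Inequality (3) holds for all $\zeta_0$. It is an equality on an open set that has Lebesgue density one at every point of $Z_\star$.*

*iii) If the $f_n$ are $C^2$ near $x_\star$, then for almost every $\zeta_0$ in a neighborhood of $Z_\star$,*
$$\lim_{k\to\infty}\frac1k\log\|x_k-\mathbf x_\star\|=\log\alpha.\tag{4}$$

*iv) Suppose that the $f_n$ are quadratic, or that they are $C^2$ on $\mathbb R^K$ and*
$$\nabla^2f(x)+W>0\quad\text{for almost every }x\in\mathbb R^{NK}.\tag{5}$$
*Then (4) holds for almost every $\zeta_0\in\mathbb R^{TK}$.*

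Condition (5) holds on any network if the Hessians are positive definite almost everywhere. When the clusters are the edges of a graph, $Wx=0$ means that $x(n)=-x(m)$ on every edge. So (5) is automatic if the graph has an odd cycle, and on any graph one strongly convex agent suffices. Section IV-A shows that neither the $C^2$ hypothesis in iii) nor Condition (5) can simply be dropped.

We now turn to the value of $\alpha$. Fix $K$ and a positive definite $K\times K$ matrix $\Sigma$, which represents the mean curvature per unit of degree. Let $\sigma_1\le\dots\le\sigma_K$ be its eigenvalues and $\kappa=\sigma_K/\sigma_1$. Define $\eta$ as the least number such that, for all $x$,
$$\Big|\sum_nx(n)^*(\Phi_n-d_n\Sigma)x(n)\Big|\le\eta\,\big(x^*Dx+\gamma^{-1/2}x^*\mathcal Lx\big).\tag{6}$$
Because of the factor $\gamma^{-1/2}$, a small $\eta$ mainly constrains averages of the Hessians against slowly varying vectors. Individual Hessians may be far from $d_n\Sigma$.

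For $b>0$, let $\omega(b)$ be the smallest real part of a root of $s^2-bs+1$, and define $\psi$ from it:
$$\omega(b)=\begin{cases}b/2,&b\le2,\\ \big(b-\sqrt{b^2-4}\big)/2,&b\ge2,\end{cases}\qquad\quad \psi(r)=\min\Big\{\frac{\sigma_1}{2r},\ \omega\Big(\frac{\sigma_K}r\Big)\Big\}.$$

**Theorem 3.** *Consider a sequence of problems satisfying Assumptions 1–3, along which $\eta\to0$ and $\gamma\log^4N\to0$.*

*i) Uniformly over all $\rho>0$,*
$$\alpha(\rho)=1-\sqrt\gamma\ \psi(\rho\sqrt\gamma)+o(\sqrt\gamma).$$

*ii) The optimal rate is*
$$\inf_{\rho>0}\alpha(\rho)=1-\sqrt{\frac{\gamma}{2\kappa-1}}+o(\sqrt\gamma).$$
*A choice of step-sizes achieves this expansion if and only if $\rho\sim\frac{\sigma_1}{2}\sqrt{(2\kappa-1)/\gamma}$.*

## IV. Special cases

### A. The centralized network

Take $K=L=1$, so that $M=I$. Let every $f_n$ equal a differentiable convex function $\varphi$ with $\varphi'(0)=0$ and $\varphi''(0)=\sigma>\rho$. Then $R=(\sigma P_\perp+\rho P)/(\rho+\sigma)$ and $\alpha=\sigma/(\rho+\sigma)$.

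**Proposition 1.** *If $\varphi'$ equals a constant $c$ on a non-empty open interval $\mathcal I$, then on a non-empty open set of initial values,*
$$\limsup_k\|x_k-\mathbf x_\star\|^{1/k}\le\frac{\rho}{\rho+\sigma}<\alpha.$$

*Proof.* Take $\zeta_0=-U(c\mathbf 1+\rho x)$ with $x\in\mathcal I^N$. By (2), $x_1=x$ and $\zeta_1=P\zeta_0-c\mathbf 1$. Thus $\zeta_1=\rho a_1\mathbf 1$ for a scalar $a_1$. By induction, $x_k=a_k\mathbf 1$ for $k\ge2$, where $a_{k+1}+\varphi'(a_{k+1})/\rho=a_k$. Since $a_k\to0$, we get $a_{k+1}=(\rho/(\rho+\sigma)+o(1))a_k$. ∎

The Huber loss is therefore a counterexample to [1, Th. 2-iii)] as stated. So is a $C^\infty$ function whose second derivative has compact support, which shows that (5) cannot be dropped.

Next, let $\varphi'$ have slope $0$ on the intervals $(2^{-j},2^{-j}+4^{-j})$, $j\ge1$, and slope $\sigma$ elsewhere. Then $\varphi'(x)=\sigma x+O(x^2)$, so Assumption 2 holds. The open sets constructed above accumulate at $Z_\star=\{0\}$. Hence Theorem 2-iii) fails under Assumptions 1–3 alone.

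### B. Randomly placed data

Consider networks with $N\to\infty$ and bounded degrees $d_n\le d_{\max}$. Let $g$ be a fixed positive integer dividing all the $d_n$.

The objective is a sum of $m=T/g$ finite convex terms, twice differentiable at its minimizer. Their Hessians $H_1,\dots,H_m$ at that point satisfy $\|H_j\|\le\beta$ for a constant $\beta$, and their mean $\bar H$ tends to $g\Sigma$. The terms are dealt out uniformly at random, with $d_n/g$ of them going to agent $n$. On a regular network one may thus give a single term to each agent.

**Corollary 1.** *If $\gamma\log^4N\to0$, then $\eta\to0$ in probability. Consequently, the expansions of Theorem 3 hold in probability.*

Here $\kappa$ is the limiting condition number of $\sum_n\nabla^2f_n(x_\star)$. Each $H_j$ may have rank one, as in regression with one observation per term. The condition on $\gamma$ has the right exponent:

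**Proposition 2.** *For each $p\in(2,4)$, there are graphs and data as above with $\gamma\asymp(\log N)^{-p}$ such that, with probability tending to one,*
$$1-\inf_\rho\alpha(\rho)=O(\log^{-2}N)=o(\sqrt\gamma).$$

Both statements are proved in the Appendix.

### C. The ring network

On the ring, $d_n=2$ and $\gamma=\sin^2(\pi/N)$. Place $N$ costs as in Section IV-B in random order, one per agent. Corollary 1 gives, in probability,
$$\alpha_{\rm opt}=1-\frac{\pi}{N\sqrt{2\kappa-1}}+o\Big(\frac1N\Big),\qquad \rho_{\rm opt}\sim\frac{\lambda_{\min}(\bar H)\sqrt{2\kappa-1}}{4\pi}\,N.$$
For $K=1$, this is the rate $1-\pi/N+o(1/N)$ found in [1] for equal curvatures. That rate persists even if half of the agents have no curvature. By comparison, the tuned global bound of [3] is $1-O(N^{-2})$ on the ring and requires every cost to be strongly convex.

## V. Proof of Theorem 2

We first discard the directions that do not affect $x_k$. We then show that every remaining eigenvector with a non-zero eigenvalue is visible in $x_k$, and finally we follow the nonlinear iteration.

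### A. Preliminary results

Let
$$\mathcal N_0=\ker M^*\cap\operatorname{span}P,\qquad \mathcal N_1=\ker M^*\cap\ker P,\qquad V=(\mathcal N_0\oplus\mathcal N_1)^\perp.$$
The space $V$ contains $\operatorname{span}M$ and is invariant under $P$, and $M^*U$ vanishes on $V^\perp$. The set $Z_\star$ is a translate of $\mathcal N_1$ and is orthogonal to $\mathcal N_0$. It therefore meets $V$ in one point $\zeta_\star$.

Let $v_k$ be the orthogonal projection of $\zeta_k-\zeta_\star$ on $V$. For $v\in V$ put
$$X(v)=J(-M^*U(\zeta_\star+v))-\mathbf x_\star,\qquad F(v)=P_\perp v+\rho MX(v).$$
Then $X(0)=0$ and $F(0)=0$. By (2) and Theorem 1,
$$x_{k+1}-\mathbf x_\star=X(v_k),\qquad v_{k+1}=F(v_k),\qquad v_k\to0.\tag{7}$$
It is thus enough to prove the statements about $\zeta_0$ for $v_0\in V$.

Put $C=-H^{-1}M^*U$, so that $R=P_\perp+\rho MC$. This matrix preserves $V$, vanishes on $\mathcal N_0$, and is the identity on $\mathcal N_1=\ker(P+Q)$. Since $(\Pi-P-Q)U=R-(I-\Pi)$, the number $\alpha$ is the spectral radius of $R|_V$.

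**Lemma 1.** *$F$ is nonexpansive. As $v\to0$, $X(v)=Cv+o(\|v\|)$ and $F(v)=Rv+o(\|v\|)$.*

*Proof.* Let $u=v-\tilde v$ and $y=\rho M(X(v)-X(\tilde v))$. Monotonicity of $\partial f$ gives $\langle Uu,y\rangle+\|y\|^2\le0$, that is, $\|Uu+2y\|\le\|u\|$. Since $F(v)-F(\tilde v)=\frac12u+\frac12(Uu+2y)$, the first claim follows.

For small $v$ we have $X(v)=O(\|v\|)$ and
$$\nabla f(\mathbf x_\star+X(v))-\nabla f(\mathbf x_\star)+\rho DX(v)=-M^*Uv.$$
Hence $HX(v)=-M^*Uv+o(\|v\|)$. ∎

**Lemma 2.** *a) The non-zero eigenvalues of $R|_V$ are the numbers $1/(1+s)$, where $s$ ranges over the non-zero roots of*
$$\det\big(s^2W-s\Phi/\rho+\mathcal L\big)=0.\tag{8}$$
*These roots satisfy $\operatorname{Re}s\ge0$, and every associated eigenvector $v$ satisfies $Cv\ne0$.*

*b) If $R$ is built from any $\Phi\ge0$ with $\Phi+W>0$, then $R|_V$ is invertible.*

*Proof.* The equations $Rv=\mu v$ and $x=Cv$ are equivalent to
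$$\mu Pv=\rho PMx,\qquad(\mu-1)P_\perp v=\rho P_\perp Mx,\qquad Hx=M^*Pv-M^*P_\perp v.\tag{9}$$

Suppose $\mu=1$. Then $x\in\ker\mathcal L$, $Pv=\rho Mx$ and $\Phi x=-M^*P_\perp v$. So $x^*\Phi x=0$, and $x=0$ by Assumption 2. It follows that $v\in\mathcal N_1\cap V=\{0\}$.

Suppose $\mu=0$. Then $PMx=0$, $P_\perp v=-\rho Mx$ and $\Phi x=M^*Pv$. So $x^*(\Phi+W)x=0$. Under the hypothesis of b), $x=0$ and $v\in\mathcal N_0\cap V=\{0\}$. This proves b).

For any other $\mu$, the first two equations in (9) determine $v\in V$ linearly from $x$. In particular, $v\ne0$ forces $x\ne0$. With $s=1/\mu-1$, the third equation becomes $\Phi x=\rho(sW+\mathcal L/s)x$, which has a non-zero solution exactly when (8) holds.

Finally, a null vector $x$ in (8) gives $ws^2-as+\nu=0$, where $w=x^*Wx$, $a=x^*\Phi x/\rho$ and $\nu=x^*\mathcal Lx$ are nonnegative and $w+\nu>0$. Therefore $\operatorname{Re}s\ge0$, and in particular $s\neq-1$. ∎

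**Proof of i).** Lemma 2 gives $\alpha<1$. Since $P_\perp V=\operatorname{span}(P_\perp M)$,
$$\operatorname{tr}(R|_V)=\operatorname{rank}\mathcal L-\rho\operatorname{tr}(H^{-1}\mathcal L)+\rho\operatorname{tr}(H^{-1}W).$$
Now $\rho\operatorname{tr}(H^{-1}\mathcal L)\le\operatorname{tr}\Lambda\le\operatorname{rank}\mathcal L$, and $W\neq0$. So the trace is positive and $\alpha>0$. By Lemma 2, an eigenvector for an eigenvalue of modulus $\alpha$ satisfies $M^*Uv\ne0$. This is (C). ∎

### B. Costs twice differentiable at the solution

Write $V=V'\oplus V''$, where the real invariant subspace $V'$ corresponds to the eigenvalues of modulus $\alpha$, and $V''$ to the others. Write $v=v'+v''$ accordingly. Rescaled real Jordan bases provide norms on $V'$ and $V''$, and numbers $\beta_1>\beta_2>0$, such that
$$|Rv'|\ge\beta_1|v'|,\qquad|Rv''|\le\beta_2|v''|.$$
Put $|v|=\max(|v'|,|v''|)$ and $\delta(t)=(\beta_1-\beta_2)/(1+t)$.

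**Lemma 3.** *Let $t\ge1$, and let $0\le\delta_k\le\delta(t)$ with $\delta_k\to0$. There are sequences $t_k\to0$ and $c_k=e^{o(k)}$ with the following property. If a sequence in $V$ satisfies $|u_0''|\le t|u_0'|$ and $|u_{k+1}-Ru_k|\le\delta_k|u_k|$ for all $k$, then*
$$|u_k''|\le t_k|u_k'|,\qquad c_k^{-1}\alpha^k|u_0'|\le|u_k'|\le c_k\alpha^k|u_0'|.$$

*Proof.* Set $t_0=t$ and $t_{k+1}=(\beta_2t_k+t\delta_k)/(\beta_1-t\delta_k)$. The bound on $\delta_k$ gives $t_k\le t$. Also $\limsup t_k\le(\beta_2/\beta_1)\limsup t_k$, so $t_k\to0$.

If $|u_k''|\le t_k|u_k'|$, then $|u_k|\le t|u_k'|$, and so
$$|u_{k+1}'|\ge(\beta_1-t\delta_k)|u_k'|\ge\beta_2|u_k'|,\qquad|u_{k+1}''|\le(\beta_2t_k+t\delta_k)|u_k'|.$$
This proves the first claim by induction.

For each $\theta>0$, the space $V'$ has a norm in which $R$ multiplies lengths by a factor in $[\alpha e^{-\theta},\alpha e^{\theta}]$. We have $|u_{k+1}'-Ru_k'|\le t\delta_k|u_k'|$. Hence, from an index independent of $(u_k)$, each step multiplies that norm of $u_k'$ by a factor in $[\alpha e^{-2\theta},\alpha e^{2\theta}]$. The earlier factors are uniformly bounded above and away from zero. Since $\theta$ is arbitrary, the second claim follows. ∎

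**Proof of ii).** For each $\theta>0$, choose a norm on $V$ in which $R$ has norm at most $\alpha+\theta$. Lemma 1 and (7) then give (3).

For $t\ge1$, choose $r_t>0$ such that $|F(v)-Rv|\le\delta(t)|v|$ whenever $\|v\|<r_t$. This ball is invariant under $F$. Consider the open set
$$\mathcal O=\bigcup_{t\ge1}\{v:\ |v''|<t|v'|,\ \|v\|<r_t\}.$$
It has density one at $0$, because the cones increase to the complement of the proper subspace $V''$. For $v_0\in\mathcal O$, Lemma 3 with $u_k=v_k$ gives $\|v_k\|^{1/k}\to\alpha$.

On the other hand, (7) gives, for $k\geq1$,
$$Pv_k=\rho PM(x_k-\mathbf x_\star),\qquad P_\perp v_k=-\rho\sum_{j>k}P_\perp M(x_j-\mathbf x_\star).$$
Strict inequality in (3) would thus imply $\limsup\|v_k\|^{1/k}<\alpha$, a contradiction. ∎

### C. Twice continuously differentiable costs

The estimates $x_k$ may oscillate around $\mathbf x_\star$. To obtain a limit, we must show that they rarely come very close to it.

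**Proof of iii).** By the inverse function theorem, $X$ and $F$ are $C^1$ near $0$. In that neighborhood, choose a closed Euclidean ball $\mathcal B$ centered at $0$ on which $F-R$ is $\delta(1)$-Lipschitz for $|\cdot|$.

The continuous functions $\|F^k(\cdot)\|$ decrease to $0$, so the convergence is uniform on $\mathcal B$ by Dini's theorem. Hence the Lipschitz constants of $F-R$ and $X-C$ on $F^k(\mathcal B)$ tend to $0$.

Let $p=\dim V'$, and fix a slice $\mathcal Z$ of $\mathcal B$ parallel to $V'$. Put $\phi_k(v)=(F^k(v))'$. Lemma 3, applied with $t=1$ to differences of orbits, gives
$$c_k^{-1}\alpha^k|v-\tilde v|\le|\phi_k(v)-\phi_k(\tilde v)|\le c_k\alpha^k|v-\tilde v|\qquad(v,\tilde v\in\mathcal Z).\tag{10}$$

By Lemma 2, there is $u\in V'$ with $Cu\ne0$. If $\phi_k(v)-\phi_k(\tilde v)=\tau u$, then Lemma 3 gives $F^k(v)-F^k(\tilde v)=\tau u+O(t_k|\tau|)$. So for all large $k$, uniformly over such pairs,
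$$\|X(F^k(v))-X(F^k(\tilde v))\|\ge\tfrac12|\tau|\,\|Cu\|.\tag{11}$$

Fix $\theta>0$ and let
$$\mathcal Z_k=\{v\in\mathcal Z:\ \|X(F^k(v))\|\le\alpha^ke^{-\theta k}\}.$$
By (10), the compact set $\phi_k(\mathcal Z_k)$ has diameter $O(c_k\alpha^k)$. By (11), it meets each line parallel to $u$ in a set of diameter $O(\alpha^ke^{-\theta k})$. Its $p$-dimensional volume is therefore $O(c_k^{p-1}\alpha^{pk}e^{-\theta k})$. The lower bound in (10) now gives
$$\operatorname{vol}_p(\mathcal Z_k)=O(c_k^{2p-1}e^{-\theta k}),$$
which is summable.

By the Borel–Cantelli lemma, almost every point of $\mathcal Z$ lies in only finitely many $\mathcal Z_k$. Let $\theta\to0$ along a sequence and apply Fubini's theorem over the slices. Together with (3), this proves (4) for almost every $v_0\in\mathcal B$. ∎

**Proof of iv).** For quadratic costs, $F$ and $X$ are linear, and the claim follows from iii) by scaling.

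In the other case, $J$ is a $C^1$ diffeomorphism of $\mathbb R^{NK}$. The map $M^*U:V\to\mathbb R^{NK}$ is onto, because $UMx\in V$ and $M^*U(UMx)=Dx$. So $X$ pulls back null sets to null sets.

The derivative of $F$ at $v$ is $R|_V$ with $\nabla^2f(\mathbf x_\star+X(v))$ in place of $\Phi$. By (5) and Lemma 2-b), it is invertible for almost every $v$. Up to a null set, $V$ is thus a countable union of open sets on which $F$ is a diffeomorphism. Hence $F$ also pulls back null sets to null sets.

Let $\mathcal E\subset\mathcal B$ be the exceptional null set from iii). Every orbit enters $\mathcal B$, so (4) holds outside the null set $\bigcup_{k\ge0}F^{-k}(\mathcal E)$. ∎

## VI. Proof of Theorem 3

We rescale (8), exclude roots that are slower than predicted, and then prove that a root with the predicted speed exists.

### A. Preliminary results

Put $\varepsilon=\sqrt\gamma$, $r=\rho\varepsilon$, $\Omega=\Lambda/\gamma$ and $B=D^{-1}\Phi/r$. We have $\varepsilon\to0$. The spectrum of $\Omega$ lies in $\{0\}\cup[1,\varepsilon^{-2}]$ and contains $1$, and $\dim\ker\Omega=K$.

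In (8), replace $s$ by $\varepsilon s$ and multiply the matrix on both sides by $\varepsilon^{-1}D^{-1/2}$. It becomes
$$G_r(s)=s^2I-sB+(1-\varepsilon^2s^2)\Omega.$$
From now on, a *root* is a zero of $\det G_r$. By Lemma 2,
$$\alpha^{-2}=1+2\varepsilon q,\qquad q=\min_{\text{roots }s\ne0}\Big(\operatorname{Re}s+\frac\varepsilon2|s|^2\Big)>0.\tag{12}$$

The function $\psi$ is continuous on $[0,\infty]$ if we set $\psi(0)=\psi(\infty)=0$. By compactness, Item i) follows once we show that $q\to\psi(\bar r)$ along every subsequence with $r\to\bar r\in[0,\infty]$. The inequalities below are understood to hold far enough along the subsequence.

We shall use the following consequence of the min-max principle. A symmetric matrix that is negative definite on $\ker\Omega$ and positive definite on $(\ker\Omega)^\perp$ is invertible and has exactly $K$ negative eigenvalues.

**Lemma 4.** *Let $t>0$. If the number of negative eigenvalues of $G_r(t)$ is not $K$, then $q\le t+\varepsilon t^2/2$.*

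*Proof.* By Assumption 2, $B$ is positive definite on $\ker\Omega$. So the preceding fact applies to $G_r(s)$ for small $s>0$. By continuity of the eigenvalues, there is a root in $(0,t]$. ∎

Until Section VI-D, assume $0<\bar r<\infty$. Put
$$b_i=\sigma_i/\bar r,\qquad\bar B=I_N\otimes\Sigma/\bar r,\qquad G^0(s)=s^2I-s\bar B+\Omega.$$
The matrices $\bar B$ and $\Omega$ commute. For each $i$, they have a common unit eigenvector $y_i$ with $\Omega y_i=y_i$ and $\bar By_i=b_iy_i$. By (6),
$$\pm(B-\bar B)\le\eta'(I+\varepsilon\Omega),\qquad\eta'=\frac\eta r+\sigma_K\Big|\frac1r-\frac1{\bar r}\Big|\to0.\tag{13}$$
In particular, for real $s>0$,
$$G_r(s)\ge s(s-b_K-\eta')I+(1-\varepsilon^2s^2-\varepsilon\eta's)\Omega.\tag{14}$$

### B. Lower bound on $q$

Let $s$ be a non-real root with unit null vector $y$. Put $\nu=y^*\Omega y$, $b=y^*By$ and $w=1-\varepsilon^2\nu\in[0,1]$. Then $ws^2-bs+\nu=0$. Since $s$ is not real, $w>0$, $2\operatorname{Re}s=b/w$ and $|s|^2=\nu/w$. By (13), once $\eta'\le1$,
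$$2\operatorname{Re}s+\varepsilon|s|^2\ \ge\ b+\varepsilon\nu\ \ge\ b_1-\eta'+(1-\eta')\varepsilon\nu\ \ge\ b_1-\eta'.$$

For real roots, fix $0<t<\psi(\bar r)$ and let $s\in(0,t]$. On $\ker\Omega$, (13) gives $G_r(s)\le s(s-b_1+\eta')I<0$. On $(\ker\Omega)^\perp$, (14) gives $G_r(s)\ge(s^2-b_Ks+1-o(1))I$, uniformly in $s$. This is positive because $t<\omega(b_K)$. So there is no root in $(0,t]$.

Together, these two facts give $\liminf q\ge\psi(\bar r)$.

### C. Upper bound on $q$

**Case 1: $b_K>2$ and $\omega(b_K)\le b_1/2$.** Here $\psi(\bar r)=\omega(b_K)$. Any $t$ slightly above $\omega(b_K)$ satisfies $t<b_1$ and $t^2-b_Kt+1<0$.

On $\ker\Omega\oplus\mathbb Ry_K$, the form $G^0(t)$ is then bounded above by a fixed negative multiple of the identity. By (13), the form $G_r(t)$ differs from it on this subspace by $o(1)$. Hence $G_r(t)$ has at least $K+1$ negative eigenvalues. Lemma 4 gives $\limsup q\le\psi(\bar r)$.

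**Case 2: all other values of $b_1,b_K$.** Here $\psi(\bar r)=b_1/2\le1$. Put
$$s_0=b_1/2+\mathrm i\sqrt{1-b_1^2/4},$$
so that $|s_0|=1$ and $G^0(s_0)y_1=0$. For every sufficiently small $h\in(0,b_1/4)$, both numbers $t=b_1/2\pm h$ satisfy
$$0<t<b_1,\qquad2t\notin\{b_1,\dots,b_K\},\qquad t^2-b_Kt+1>0.\tag{15}$$
Fix such an $h$. Let $n=NK$, $Y=h\log(n/\varepsilon)$, and
$$\mathcal R=\{s:\ |\operatorname{Re}(s-s_0)|\le h,\ |\operatorname{Im}(s-s_0)|\le Y\}.$$
The hypothesis $\gamma\log^4N\to0$ gives $\varepsilon Y^2\to0$.

We claim that some root lies within distance $h$ of $\mathcal R$. Such a root is non-zero and gives $q\le b_1/2+2h+o(1)$. Letting $h\to0$ then finishes this case.

To prove the claim, let $\Theta=(I+\varepsilon\Omega)^{-1}$, $\tilde G=\Theta^{1/2}G_r\Theta^{1/2}$ and $\tilde G^0=\Theta^{1/2}G^0\Theta^{1/2}$. By (13),
$$\|\tilde G(s)-\tilde G^0(s)\|\le|s|(\eta'+\varepsilon|s|).\tag{16}$$

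*Step 1: the vertical sides.* The matrix $\tilde G^0(s)$ is normal. Its eigenvalues have the form
$$\frac{s^2-b_is+\nu}{1+\varepsilon\nu},\qquad \nu\in\{0\}\cup[1,\infty).$$
At a point $s=t+\mathrm i\tau$ of a vertical side, the numerator is
$$(t^2-b_it+\nu-\tau^2)+\mathrm i\tau(2t-b_i).$$
By (15), $|t^2-b_it+\nu|\ge c_0$ for a constant $c_0>0$. Use the real part when $\tau^2\le c_0/2$, and the imaginary part otherwise. This shows that the numerator has modulus at least $2c|s|$, for a constant $c\in(0,1]$.

If $\nu\le1/\varepsilon$, the eigenvalue thus has modulus at least $c|s|$. If $\nu>1/\varepsilon$, the numerator has modulus at least $\nu/2$, because $\varepsilon Y^2\to0$. The eigenvalue then has modulus at least $1/(4\varepsilon)\ge c|s|$.

The right side of (16) is $o(|s|)$ uniformly on $\mathcal R$, and $|s|\ge b_1/4$ there. So for a constant $c_1\ge1$,
$$\|\tilde G(s)^{-1}\|\le c_1\quad\text{on the vertical sides of }\mathcal R.\tag{17}$$

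*Step 2: a rough bound inside.* Suppose that no root lies within distance $h$ of $\mathcal R$. For $s\in\mathcal R$, choose $s'$ on a vertical side with $|s-s'|\le h$. Every root $\xi$ satisfies $|s'-\xi|\le2|s-\xi|$. Since $\det\tilde G$ is a polynomial of degree at most $2n$,
$$|\det\tilde G(s)|\ge4^{-n}|\det\tilde G(s')|\ge(4c_1)^{-n}.$$
Moreover, $\|\tilde G(s)\|\le1/\varepsilon+O(1+Y^2)\le2/\varepsilon$. Therefore
$$\|\tilde G(s)^{-1}\|\le\frac{\|\tilde G(s)\|^{n-1}}{|\det\tilde G(s)|}\le(8c_1/\varepsilon)^n\quad\text{on }\mathcal R.\tag{18}$$

*Step 3: the maximum principle.* Since $\tilde G^{-1}$ is holomorphic near $\mathcal R$, the function $\log\|\tilde G^{-1}\|$ is subharmonic there. The function
$$\chi(s)=\cos\frac{\operatorname{Re}(s-s_0)}h\ \cosh\frac{\operatorname{Im}(s-s_0)}h$$
is harmonic and positive on $\mathcal R$. On the horizontal sides,
$$\chi\ge \tfrac14e^{Y/h}=\frac n{4\varepsilon}\ge n\log(8c_1/\varepsilon).$$
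By (17) and (18), the inequality $\log\|\tilde G^{-1}\|\le\log c_1+\chi$ holds on the boundary of $\mathcal R$, and hence inside. At $s_0$ it gives $\|\tilde G(s_0)^{-1}\|\le e\,c_1$.

But (16) gives $\|\tilde G(s_0)y_1\|\le\eta'+\varepsilon\to0$. This contradiction proves the claim.

### D. Extreme and optimal step-sizes

For real $t>0$, the matrix $G_r(t)$ is nondecreasing in $r$.

Suppose $r\to0$. Every sufficiently small fixed $r'$ falls under Case 1. So for some fixed $t\le2\psi(r')$, the matrix $G_{r'}(t)$ eventually has at least $K+1$ negative eigenvalues. The same is true of $G_r(t)\le G_{r'}(t)$. Lemma 4 gives $\limsup q\le2\psi(r')$, and letting $r'\to0$ gives $q\to0$.

Suppose $r\to\infty$. Fix $r'$ and put $t=2\sigma_K/r'$. By (14) applied with $r'$, we eventually have $G_r(t)\ge G_{r'}(t)>0$. Lemma 4 gives $\limsup q\le2\sigma_K/r'$, and letting $r'\to\infty$ gives $q\to0$. This proves i).

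For ii), let $r_0=\frac{\sigma_1}2\sqrt{2\kappa-1}$, and note that $r_0\le\sigma_K/2$. The function $\sigma_1/(2r)$ is strictly decreasing, while $\omega(\sigma_K/r)$ is strictly increasing on $(0,r_0]$. Both equal $(2\kappa-1)^{-1/2}$ at $r_0$. So $r_0$ is the unique maximizer of $\psi$ on $[0,\infty]$, and ii) follows from i). ∎

## VII. Conclusion

The spectral radius introduced in [1] is attained on every network, without any non-orthogonality condition. For smooth costs satisfying (5), it is the exact rate from almost every initial value. On poorly connected networks with well mixed data, it depends to leading order only on the step-size, the spectral gap and the extreme eigenvalues of the mean Hessian.

These results concern the asymptotic rate, and Theorem 3 keeps $K$ and $\Sigma$ fixed. They do not bound the length of the transient phase.

## Appendix

### A. Proof of Corollary 1

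We use the following inequality [17, Cor. 10.3]. Let $(E_{ij})_{i,j\le m}$ be Hermitian $d\times d$ matrices with $\sum_{i,j}E_{ij}=0$, $\|E_{ij}\|\le a$ and $m^{-1}\|\sum_{i,j}E_{ij}^2\|\le b$. For a uniformly random permutation $\pi$,
$$\mathbb P\Big(\Big\|\sum_iE_{i\pi(i)}\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{12b+4\sqrt2\,at}\Big).\tag{19}$$

Let $\varepsilon=\sqrt\gamma$, $\Theta_0=(I+\Lambda_0/\varepsilon)^{-1}$ and $\theta=\max_n(\Theta_0)_{nn}$. We first bound $\theta$, using the matrices $D$ and $\mathcal L$ of the case $K=1$. We have
$$\frac{d_n}{(\Theta_0)_{nn}}=\min\{x^*Dx+\varepsilon^{-1}x^*\mathcal Lx:\ x(n)=1\}.$$
For such an $x$, let $\mathcal S=\{j:x(j)>1/2\}$. Then $x^*Dx\ge|\mathcal S|/4$.

If $|\mathcal S|<N$, take a shortest chain from $n$ to the complement of $\mathcal S$ in which consecutive agents share a cluster. It has at most $|\mathcal S|$ steps, and these use distinct clusters. Each step contributes at least half of its squared increment to $x^*\mathcal Lx$. By the Cauchy–Schwarz inequality, $x^*\mathcal Lx\ge1/(8|\mathcal S|)$.

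The minimum above is thus at least $\min\{N/4,(8\varepsilon)^{-1/2}\}$. Hence
$$\theta\le d_{\max}\max\{4/N,\sqrt8\,\gamma^{1/4}\},\qquad\text{and so}\qquad\theta\log N\to0.$$

Let $a_1,\dots,a_N$ be the columns of $\Theta_0^{1/2}$. They satisfy $\|a_n\|^2\le\theta$ and $\sum_na_na_n^*\le I$. Number the $m$ places to which terms are dealt, and let $n(i)$ be the agent owning place $i$. Put
$$E_{ij}=d_{n(i)}^{-1}\,a_{n(i)}a_{n(i)}^*\otimes(H_j-\bar H).$$
With $\Theta=\Theta_0\otimes I_K$, Definition (6) gives
$$\eta=\|\Theta^{1/2}(D^{-1}\Phi-I_N\otimes\Sigma)\Theta^{1/2}\|\le\|\bar H/g-\Sigma\|+\Big\|\sum_iE_{i\pi(i)}\Big\|.$$

Since $\|H_j-\bar H\|\le\beta$, we have $\|E_{ij}\|\le\theta\beta$ and
$$\frac1m\sum_{i,j}E_{ij}^2\le\theta\beta^2\sum_n\frac{a_na_n^*\otimes I_K}{g\,d_n}\le\theta\beta^2I.$$
Also $\sum_jE_{ij}=0$. So (19) applies with $d=NK$, $a=\theta\beta$ and $b=\theta\beta^2$. For each fixed $t>0$, its right side tends to $0$ because $\theta\log N\to0$. Thus $\eta\to0$ in probability.

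Theorem 3 holds along every sequence, so its errors divided by $\sqrt\gamma$ are uniformly small when $\eta$ and $\gamma\log^4N$ are small. This gives the second assertion. ∎

### B. Proof of Proposition 2

Start from a family of 3-regular expanders on $N_0$ vertices. Attach to every vertex two pendant paths of $l=\lfloor(\log N_0)/10\rfloor$ vertices each. Attach to one vertex a further path of $l'=\lfloor(\log N_0)^{p/2}\rfloor$ vertices. The degrees are bounded, and $\log N\sim\log N_0$.

A test vector that grows linearly along the long path and vanishes elsewhere gives $\gamma=O(l'^{-2})$. For the converse, let $o(n)$ be the expander vertex nearest to $n$, and let $\bar x$ be the mean of $x$ on the expander. Cauchy–Schwarz along the paths and the spectral gap of the expander give, respectively,
$$\sum_n\big(x(n)-x(o(n))\big)^2=O(l'^2)\,x^*\mathcal Lx,\qquad\sum_n\big(x(o(n))-\bar x\big)^2=O(l')\,x^*\mathcal Lx.$$
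Hence $\gamma\asymp l'^{-2}\asymp(\log N)^{-p}$.

Take $K=g=1$. Let half of the terms be $0$ and the other half $x^2/2$. A pair of twin paths receives fewer than $4l$ terms. Reveal the terms of $\lfloor\sqrt{N_0}\rfloor$ pairs in turn. For large $N_0$, each pair receives only zeros with conditional probability at least $3^{-4l}\ge N_0^{-0.44}$. So with probability tending to one, some pair receives only zeros.

Consider the vectors supported on that pair and antisymmetric under the exchange of its two paths. They form a subspace that is invariant under $\Lambda$ and annihilated by $\Phi$. A test vector linear on each path shows that $\Lambda$ has an eigenvalue $\nu$ on this subspace with $0<\nu=O(l^{-2})$.

Then $s=\mathrm i\sqrt{\nu/(1-\nu)}$ solves (8) for every $\rho$. By Lemma 2,
$$\inf_\rho\alpha(\rho)\ge\sqrt{1-\nu}=1-O(\log^{-2}N).\qquad∎$$
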